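\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KY}{\operatorname{KY}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}

\title{On the sharpness of $k$-contraction in networked Lurie~systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the network $\dot x=-\alpha x+Wf(x)$, where $f$ is any bounded $C^1$ map with Lipschitz constant at most~$L$, not necessarily acting componentwise. Conditions for $k$-contraction bound the dimension of its attractor in terms of the singular values~$\sigma_i$ of~$W$. We study how far these bounds can be improved, assuming throughout that $L^2\sigma_1\sigma_2>\alpha^2$. We find the exact supremum, over~$f$, of the Hausdorff dimension of compact invariant sets without equilibria. When the mean of the nonzero~$\sigma_i$ is at most~$\alpha/L$, we also find the exact supremum of the topological entropy. If $L\sigma_1\ge2\alpha$, the worst-case dimension of the global attractor is exactly the Kaplan--Yorke dimension of the numbers $L\sigma_i-\alpha$. It can be arbitrarily large even for matrices that allow at most two unstable directions at any equilibrium.
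\end{abstract}

\begin{keyword}
Contraction theory, compound matrices, Hausdorff dimension, topological entropy, homoclinic orbits, networked systems.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider the Lurie system
\be\label{eq:net}
\dot x=-\alpha x+Wf(x),
\ee
with state $x\in\R^n$, decay rate $\alpha>0$, and weight matrix $W\in\R^{n\times n}$ with singular values $\sigma_1\ge\dots\ge\sigma_n$. Let~$\mathcal F_L$ be the class of bounded $C^1$ maps $f:\R^n\to\R^n$ whose Jacobian satisfies $\|J_f(x)\|_2\le L$ for all~$x$. For $f\in\mathcal F_L$, the system has a global attractor~$\mathcal A_f$, which is its largest compact invariant set. We ask how complicated~$\mathcal A_f$ can be for given~$\alpha$, $W$ and~$L$.

A system is $k$-contractive if its variational equation shrinks $k$-dimensional volumes exponentially~\citep{muldowney,wkm}. \cite{oom} derived a Riccati condition for $k$-contraction of Lurie systems, and deduced that~\eqref{eq:net} is $k$-contractive when
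\be\label{eq:oom}
L^2(\sigma_1^2+\dots+\sigma_k^2)<k\alpha^2 .
\ee
More general networks are treated in~\citep{oom2,osm}. For $k=2$, it follows that all solutions converge to equilibria~\citep{li}. For general~$k$, it follows that the Hausdorff dimension of~$\mathcal A_f$ is less than~$k$. This principle, including its version for fractional~$k$, is due to~\cite{douady}. It was developed by~\cite{ledrappier} and~\cite{smith}, and more recently by~\cite{wpms} and~\cite{matveev}, who gave necessary and sufficient conditions for fractional contraction.

These results bound the dimension from above. They do not say whether a large attractor can appear once $k$-contraction fails. The usual way to bound the dimension from below is to find an equilibrium with many unstable directions. For~\eqref{eq:net}, an equilibrium with~$k$ such directions requires the \emph{geometric} mean of $\sigma_1,\dots,\sigma_k$ to exceed~$\alpha/L$, whereas~\eqref{eq:oom} concerns their \emph{quadratic} mean. When~$W$ is close to a matrix of low rank, the resulting bounds can be arbitrarily far apart.

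\cite{tz} met the same difficulty for abstract damped wave equations. They overcame it by perturbing homoclinic loops (see also~\cite{turaev}), and obtained lower bounds of the right order in the damping parameter. This is the closest earlier work, and we take from it the idea of using periodic orbits that stay near a saddle for a long time. We also draw on $C^1$ perturbation theory, where one changes the derivative along a periodic orbit~\citep{franks}, and converts the exponents of such an orbit into the entropy of a horseshoe~\citep{newhouse,bcf}.

Here, we obtain exact worst-case values, including the fractional part of the dimension, for every~$W$ such that
\be\label{eq:ass}
L^2\sigma_1\sigma_2>\alpha^2 .
\ee
Our main result gives the supremum of the dimension of compact invariant sets without equilibria. It also gives the supremum of the entropy, provided that the mean of the nonzero~$\sigma_i$ is at most~$\alpha/L$. One consequence is that, under~\eqref{eq:ass} and for $2\le k\le\operatorname{rank}W$, invariant sets of dimension at least~$k$ become possible as the \emph{arithmetic} mean of $\sigma_1,\dots,\sigma_k$ crosses~$\alpha/L$. Thus, no method that knows only $\alpha$, $W$ and~$L$ can extend the dimension bound implied by~\eqref{eq:oom} beyond this point.

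Two constructions make this possible. The first deforms a planar homoclinic loop into a loop at an almost extremal saddle, without exceeding the gain~$L$. The second builds a horseshoe that uses almost all the expansion near this saddle, at a cost that does not grow with the number of its branches. As in~\eqref{eq:oom}, $f$ is not required to act componentwise, and our examples use this freedom.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the induced matrix norm, $e_i$ for the standard basis vectors, and $a^+:=\max\{a,0\}$. Smooth means~$C^\infty$. A set~$K$ is invariant under a flow~$\varphi_t$ if $\varphi_t(K)=K$ for all~$t$. Its Hausdorff dimension is~$\dim_HK$, and $\htop(K)$ is the topological entropy of~$\varphi_1|_K$.

Section~\ref{sec:pre} collects the known results that we need. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:app} applies it to $k$-contraction and to the global attractor.

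\section{Preliminaries}\label{sec:pre}

Let $r:=\operatorname{rank}W$, and define
\[
\lambda_i:=L\sigma_i-\alpha,\qquad S_k:=\lambda_1+\dots+\lambda_k
\]
for $1\le i,k\le r$, with $S_0:=0$.

\subsection{Compounds and matrix measures}

The $k$th additive compound~$J^{[k]}$ of the Jacobian governs the evolution of $k$-dimensional volumes. Their growth rate is at most the matrix measure $\mu_2(J^{[k]})$, which equals the sum of the~$k$ largest eigenvalues of $(J+J^T)/2$~\citep{muldowney}. For $J=-\alpha I+WJ_f$, standard singular value inequalities~\citep[Ch.~3]{horn} give
\be\label{eq:mu}
\mu_2(J^{[k]})\le-k\alpha+\sum_{i=1}^k\sigma_i(WJ_f)\le S_k .
\ee
Hence $S_k<0$ suffices for $k$-contraction. This is an elementary improvement of~\eqref{eq:oom}. It also follows that the sum of any~$k$ Lyapunov exponents of an ergodic invariant measure is at most~$S_k$.

\subsection{Dimension and entropy}

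\begin{Definition}
Let $a\in\R^m$ have nonincreasing entries. Interpolate the partial sums $0,\,a_1,\,a_1+a_2,\dots$ linearly to obtain a concave function on $0\le d\le m$. The \emph{Kaplan--Yorke dimension} $\KY(a)$ is the largest~$d$ at which this function is nonnegative.
\end{Definition}

Let~$K$ be a compact invariant set of a $C^1$ flow in Euclidean space. For an ergodic invariant probability measure~$\mathfrak m$ of~$\varphi_1|_K$, let $\chi(\mathfrak m)$ be its ordered vector of Lyapunov exponents. Then
\begin{align}
\dim_HK&\le\sup_{\mathfrak m}\KY(\chi(\mathfrak m)),\label{eq:led}\\
\htop(K)&=\sup_{\mathfrak m}h_{\mathfrak m},\qquad h_{\mathfrak m}\le\sum_i\chi_i(\mathfrak m)^+,\label{eq:rue}
\end{align}
where~$h_{\mathfrak m}$ is the entropy of~$\mathfrak m$. Eq.~\eqref{eq:led} is the form of the Douady--Oesterl\'e bound given by~\cite{ledrappier}. Eq.~\eqref{eq:rue} consists of the variational principle and the inequality of~\cite{ruelle}. If~$K$ has a global cross-section with return time at most~$\Theta$, then the formula of~\cite{abramov} implies that $\htop(K)$ is at least the entropy of the return map divided by~$\Theta$.

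We use two further facts~\citep{falconer}. First, $\dim_H(K_1\times K_2)\ge\dim_HK_1+\dim_HK_2$ for compact sets. Second, the numbers in the unit interval whose digits in base~$b$ all belong to a given set of size~$s$ form a set of dimension $\log s/\log b$.

\section{Main results}\label{sec:main}

Assume~\eqref{eq:ass}. Then $r\ge2$, $S_1>0$ and $S_2>0$. Let $p:=r-1$, $N_0:=0$, and
\[
N_k:=\min\{S_k,S_{k+1}\},\qquad \nu_k:=N_k-N_{k-1},
\]
for $1\le k\le p$. Let~$j$ be the number of positive~$\lambda_i$. If $j=r$ then $\nu=(\lambda_1,\dots,\lambda_{r-1})$. Otherwise,
\be\label{eq:nu}
\nu=(\lambda_1,\dots,\lambda_{j-1},\ \lambda_j+\lambda_{j+1},\ \lambda_{j+2},\dots,\lambda_r),
\ee
that is, the two entries of~$\lambda$ at the change of sign are merged. In both cases~$\nu$ is nonincreasing and $\nu_1>0$.

\begin{Theorem}\label{thm:main}
Consider~\eqref{eq:net} with $L^2\sigma_1\sigma_2>\alpha^2$.
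\begin{enumerate}
\item[(a)] Let~$f$ range over~$\mathcal F_L$, and~$K$ over the compact invariant sets of~\eqref{eq:net} that contain no equilibrium. Then
\[
\sup_{f,K}\ \dim_HK=1+\KY(\nu).
\]
If $S_r>0$, this value equals~$r$ and is attained.
\item[(b)] If $S_r\le0$, then
\[
\sup_{f\in\mathcal F_L}\htop(\mathcal A_f)=\max_{1\le k<r}\min\{S_k,S_{k+1}\}.
\]
\end{enumerate}
Both suprema are unchanged if~$f$ is required to be smooth and to satisfy $\sup_x\|J_f(x)\|_2<L$.
\end{Theorem}

\begin{Remark}
Volume growth alone, that is, \eqref{eq:mu}--\eqref{eq:rue}, gives the bounds $\KY(\lambda)$ for the dimension and $\sum_i\lambda_i^+$ for the entropy. The value in~(b) is $\sum_i\lambda_i^+-\min_i|\lambda_i|$. Thus, in the setting of~(b), the usual entropy bound is sharp only when some~$\lambda_i$ vanishes. The two dimension bounds are compared in Section~\ref{sec:app}.
\end{Remark}

We begin the proof with a normalization. Write $W=U\Sigma V^T$, where $\Sigma:=\diag(\sigma_1,\dots,\sigma_r)$ and $U,V\in\R^{n\times r}$ have orthonormal columns. The component of~$x$ orthogonal to the range of~$U$ evolves as~$e^{-\alpha t}$, so it vanishes on compact invariant sets. On this range, $z:=U^Tx$ satisfies $\dot z=-\alpha z+\Sigma\tilde f(z)$ with $\tilde f(z):=V^Tf(Uz)$. Every~$\tilde f$ in the $r$-dimensional class~$\mathcal F_L$ arises in this way, from $f(x):=V\tilde f(U^Tx)$. Rescaling time and~$f$, we may therefore assume in the proof that
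\[
n=r,\quad W=\Sigma,\quad \alpha=L=1,\quad \sigma_1\sigma_2>1 .
\]

Define the \emph{gain} of a matrix $J\in\R^{r\times r}$ by
\[
g(J):=\|\Sigma^{-1}(I+J)\|_2 .
\]
This is a convex function of~$J$. Call a smooth vector field~$F$ on~$\R^r$ \emph{admissible} if $g(F):=\sup_xg(DF(x))<1$. Then $F(x)=-x+\Sigma f(x)$ with $\sup\|J_f\|_2<1$. Composing~$f$ with a smooth, bounded, $1$-Lipschitz map that is the identity on a large cube makes it bounded, and does not change it near a given compact set. So for the lower bounds it is enough to construct admissible fields.

We will use \emph{slow cutoffs}. Given $\rho,\varepsilon>0$, these are smooth functions $\omega:[0,\infty)\to[0,1]$ that equal~$1$ near~$0$, vanish on $[\rho/2,\infty)$, and satisfy
\be\label{eq:slow}
|t\omega'(t)|+|t^2\omega''(t)|\le\varepsilon .
\ee
One may take $\omega(t)=\omega_0(\varepsilon'\log(2t/\rho))$, with~$\omega_0$ a fixed smooth step function and~$\varepsilon'$ small.

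We need four lemmas. The first shows that any diagonal saddle of gain less than one can be given a homoclinic loop.

\begin{Lemma}\label{lem:loop}
Let $J_*=\diag(a_1,\dots,a_r)$ satisfy $g(J_*)<1$ and $a_j>0>a_{j+1}$ for some index~$j$. There is an admissible field that equals~$J_*x$ near~$0$ and has a homoclinic orbit that leaves~$0$ along the positive $e_j$-axis and returns along the positive $e_{j+1}$-axis.
\end{Lemma}

\begin{pf}
A \emph{triple} $(J,u,w)$ consists of a matrix with $g(J)<1$, an eigenvector~$u$ with a positive eigenvalue, and an eigenvector~$w$ with a negative eigenvalue. Call it \emph{realizable} if some admissible field equals~$Jx$ near~$0$ and has a homoclinic orbit that leaves~$0$ along the ray of~$u$ and returns along the ray of~$w$.

\emph{Step 1: some triple is realizable.}
Let $c:=(\sigma_1\sigma_2)^{-1/2}<1$. Since $c(\sigma_1+\sigma_2)\ge2$, there is a planar rotation~$Q$ such that $c\diag(\sigma_1,\sigma_2)Q$ has trace~$2$. Its determinant is~$1$, so $Z:=c\diag(\sigma_1,\sigma_2)Q-I_2$ is nilpotent. The matrix $\diag(Z,-I_{r-2})$ has gain~$c$. If $Z=0$, replace~$Z$ by a small nonzero nilpotent matrix, keeping the gain below one. In suitable linear coordinates on the plane of $e_1,e_2$, the field defined by~$Z$ is $\dot z_1=z_2$, $\dot z_2=0$.

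Take a smooth function~$\phi$ with bounded second derivative such that $\phi(z)=z^2/2$ near~$0$, $\phi>0$ on $(0,1)$, $\phi(1)=0$ and $\phi'(1)<0$. The field
\[
\dot z_1=z_2,\quad \dot z_2=\varepsilon\phi'(z_1),\quad \dot x_i=-x_i\ \ (i\ge3)
\]
is linear near~$0$, and is admissible for small $\varepsilon>0$. The planar curve $z_2^2=2\varepsilon\phi(z_1)$, $0<z_1\le1$, is a homoclinic orbit whose two ends are straight.

\emph{Step 2: realizability is preserved along any smooth path of triples $(J_s,u_s,w_s)$, $0\le s\le1$.}
Since $u_s,w_s$ are independent, there is a smooth path of invertible matrices~$P_s$ with $P_0=I$, $P_su_0=u_s$ and $P_sw_0=w_s$. Let~$F$ realize the initial triple. Choose a ball $|z|\le\rho$ on which~$F$ is linear, and which meets the loop only in the two rays. Put $s(z):=\omega(|z|)$, with~$\omega$ a slow cutoff, and define on this ball
\[
H(z):=P_{s(z)}z,\qquad G(z):=P_{s(z)}^{-1}J_{s(z)}P_{s(z)}z .
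\]
Outside the ball, let $H(z):=z$ and $G:=F$. On the two rays, $G$ is a positive multiple of~$F$, so the loop is also an orbit of~$G$. By~\eqref{eq:slow}, on the ball we have
\begin{gather*}
DH=P_s+O(\varepsilon),\qquad |z|\,\|D^2H\|=O(\varepsilon),\\
DG=P_s^{-1}J_sP_s+O(\varepsilon).
\end{gather*}
For small~$\varepsilon$, $H$ is a proper local diffeomorphism of~$\R^r$, and thus a diffeomorphism. Define~$\tilde F$ by $\tilde F(H(z)):=DH(z)G(z)$. Differentiating, and using $|G(z)|=O(|z|)$, gives $D\tilde F(H(z))=J_{s(z)}+O(\varepsilon)$ on the ball. Outside it, $\tilde F=F$. Hence~$\tilde F$ is admissible for small~$\varepsilon$. Near~$0$ we have $H(z)=P_1z$ and $\tilde F(x)=J_1x$, so~$\tilde F$ realizes the final triple.

\emph{Step 3: up to the signs of~$u$ and~$w$, any two triples are joined by a piecewise smooth path.}
Let $Ju=au$ and $Jw=-bw$, with $a,b>0$. First scale~$u$ to unit length. For $0\le s\le1$, put
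\[
J_s:=-I+(I+J)\big(uu^T+(1-s)(I-uu^T)\big).
\]
Then $g(J_s)\le g(J)$ and $J_su=au$. The plane of $u,w$ is invariant under~$J_s$, and the second eigenvalue in this plane is $-s-(1-s)b<0$. Its eigenvector~$w_s$ can be chosen smoothly, with $w_0=w$. At $s=1$ we reach a triple of the form
\[
\big(-I+(1+a)uu^T,\ u,\ w\big),\qquad w\perp u,
\]
whose gain is $(1+a)|\Sigma^{-1}u|$. Rotate~$u$ along a great circle to a nearest one of~$\pm e_1$, and apply the same rotation to~$w$. This does not increase $|\Sigma^{-1}u|$. Finally, decrease~$a$ to any prescribed small positive value, and move~$w$ within $e_1^\perp\setminus\{0\}$ to~$\pm e_2$. Changing the signs of~$u$ and~$w$ maps paths of triples to paths of triples, so the claim follows.

Thus $(J_*,\pm e_j,\pm e_{j+1})$ is realizable for some choice of signs. Reflections of the coordinate axes commute with~$\Sigma$ and~$J_*$, so both signs can be made positive. \qed
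\end{pf}

The next lemma turns the loop into periodic orbits that spend all but a bounded time near the saddle.

\begin{Lemma}\label{lem:per}
Let~$J_*$ be as in Lemma~\ref{lem:loop}. There are $g_0<1$ and $\delta,\tau>0$ such that, for all large~$T$, some smooth field~$F_T$ with $g(F_T)\le g_0$ has a solution~$\gamma$ of minimal period $T+\tau$ that satisfies $DF_T(\gamma(t))=J_*$ and
\be\label{eq:arc}
\gamma(t)=\delta\big(e^{a_j(t-T)}e_j+e^{a_{j+1}t}e_{j+1}\big)
\ee
for $0\le t\le T$.
\end{Lemma}

\begin{pf}
Let~$F$ and~$\Gamma$ be the field and the homoclinic solution from Lemma~\ref{lem:loop}. Choose~$\delta$ so that~$F$ is linear on the ball $|x|\le3\delta$, and~$\Gamma$ meets this ball only in the two half-axes. Shift time so that $\Gamma(0)=\delta e_j$, and define~$\tau$ by $\Gamma(\tau)=\delta e_{j+1}$. The arc~\eqref{eq:arc} is a solution of~$F$ in this ball. Let $x^+,x^-$ be the solutions of~$F$ with $x^+(0)=\gamma(T)$ and $x^-(\tau)=\gamma(0)$. As $T\to\infty$, both converge to~$\Gamma$ on $[0,\tau]$, with all derivatives.

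Fix $t_0\in(0,\tau)$ with $|\Gamma(t_0)|>3\delta$, and a linear functional~$\ell$ with $\ell(\Gamma')>0$ on a closed interval~$\mathcal I$ around~$t_0$. Take a bump function~$\beta$ that equals~$1$ near~$\Gamma(t_0)$ and whose support avoids both the ball and the closure of $\Gamma([0,\tau]\setminus\mathcal I)$. Let $y:=(1-\eta)x^++\eta x^-$, where the smooth function~$\eta(t)$ passes from~$0$ to~$1$ on a sufficiently short fixed interval around~$t_0$. The error $d(t):=y'(t)-F(y(t))$ is supported in this interval, and tends to zero in~$C^1$. Put
\[
F_T(x):=F(x)+\beta(x)\,d(t(x)),
\]
where $t(x)\in\mathcal I$ solves $\ell(y(t))=\ell(x)$, and the last term is zero if there is no solution. Then $F_T-F\to0$ in~$C^1$. For large~$T$, the arc~\eqref{eq:arc} followed by~$y$ is a solution of~$F_T$ with period $T+\tau$. This period is minimal when $T>\tau$, because the arc is injective. \qed
\end{pf}

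We next describe return maps that can be realized near a periodic orbit. Let~$F$ be a smooth field with $g(F)\le g_0<1$, and let~$\gamma$ be a nonconstant solution of minimal period~$\Theta$. Put $v:=\gamma'$ and $J:=DF(\gamma)$, so that $v'=Jv$. Let $E(t)\in\R^{r\times p}$ be an orthonormal frame of~$v(t)^\perp$ that is parallel in the sense of~\cite{bishop}, that is, $E^TE'=0$. Equivalently,
\[
E'=-v\ell^T,\qquad \ell:=E^TJv/|v|^2 .
\]
Then $E(t+\Theta)=E(t)R$ for some $R\in SO(p)$. Consider, for $0\le t\le\Theta$ and $\xi\in\R^p$, the equation
\be\label{eq:normal}
\frac{d\xi}{dt}=B(t,\xi):=-\xi+\theta(t)E^T(I+J)E\,\xi+Y(t,\xi).
\ee

\begin{Lemma}\label{lem:tube}
Let $\theta$ and~$Y$ be smooth and vanish for~$t$ near~$0$ and near~$\Theta$. Suppose that $0\le\theta\le1$, $Y(t,0)=0$, $|\partial_tY|\le C|\xi|$ for some~$C$, and
\be\label{eq:kappa}
\|D_\xi Y\|_2\le\kappa:=\sigma_r(1-g_0)/2 .
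\ee
Let~$\Phi$ be the time-$\Theta$ map of~\eqref{eq:normal}, and let~$\Omega$ be a compact invariant set of the map~$R\Phi$, with entropy~$h$. Then some admissible field has a compact invariant set~$K$ without equilibria such that
\[
\dim_HK\ge1+\dim_H\Omega,\qquad \htop(K)\ge h/(\Theta+1).
\]
\end{Lemma}

\begin{pf}
Replace $Y(t,\xi)$ by $\varrho Y(t,\xi/\varrho)$, with $\varrho>0$ to be chosen last. This replaces~$\Omega$ by~$\varrho\Omega$ and preserves the bounds on~$Y$. All the estimates below are uniform in~$\varrho$. Let $P:=vv^T/|v|^2$ and
\[
A:=-I+(I+J)(P+\theta EE^T).
\]
Since $\|P+\theta EE^T\|_2\le1$, we have $g(A)\le g_0$. Also, $Av=v'$ and $B=E^TAE\xi+Y$.

Use the coordinates $x=\gamma(t)+E(t)\xi$ in a thin tube around~$\gamma$. Then $\partial_tx=(1-\ell^T\xi)v$ and $\partial_\xi x=E$. Put $\tilde\ell:=\ell+E^TA^Tv/|v|^2$ and
\[
G(x):=(1+\tilde\ell^T\xi)\big((1-\ell^T\xi)v+EB(t,\xi)\big).
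\]
Near $t=0$ and $t=\Theta$ we have $\tilde\ell=\ell$ and $B=-\xi$. There the formula involves~$E$ and~$\xi$ only through $E\xi=x-\gamma(t)$, so~$G$ is a smooth field on the whole tube. Along its orbits, the coordinate~$t$ advances at the rate $1+\tilde\ell^T\xi$, and~\eqref{eq:normal} holds exactly. Its return map to the section $t=0$ is therefore~$R\Phi$.

Since~$B$ and~$\partial_tB$ are $O(|\xi|)$, and~$D_\xi B$ is bounded,
\begin{align*}
\partial_tG&=Av+O(|\xi|),\\
\partial_\xi G&=v(\tilde\ell-\ell)^T+ED_\xi B+O(|\xi|)\\
&=PAE+EE^TAE+ED_\xi Y+O(|\xi|).
\end{align*}
As $P+EE^T=I$, this gives $DG=A+E(D_\xi Y)E^T+O(|\xi|)$. By~\eqref{eq:kappa}, $g(DG)\le(3+g_0)/4$ on a tube $|\xi|\le\rho$, with~$\rho$ independent of~$\varrho$.

Now let $\tilde F:=F+\omega(|\xi|)(G-F)$, with~$\omega$ a slow cutoff. Here~$|\xi|$ is the distance to~$\gamma$, and $|G-F|=O(|\xi|)$, so
\[
D\tilde F=(1-\omega)DF+\omega DG+O(\varepsilon).
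\]
By the convexity of~$g$, $\tilde F$ is admissible for small~$\varepsilon$. It equals~$G$ on a smaller tube, again independent of~$\varrho$. For small~$\varrho$, the orbits through~$\varrho\Omega$ remain in this tube and have return times at most $\Theta+1$. Their union~$K$ is compact and invariant, and contains no equilibrium. It contains a diffeomorphic image of $(0,\Theta)\times\Omega$, so both bounds follow from Section~\ref{sec:pre}. \qed
\end{pf}

The last lemma constructs the horseshoe. What matters is that the Lipschitz constants in it do not depend on the integers~$m_i$.

\begin{Lemma}\label{lem:shoe}
Let $1\le q<p$. Let $m_1,\dots,m_q>0$ and $m_{q+1},\dots,m_p<0$ be integers with partial sums~$M_i$, where $M_0:=0$, and suppose that $M_p\le0$. Put $\Lambda:=\diag(2^{m_1},\dots,2^{m_p})$, and write $\xi=(x,y)\in\R^q\times\R^{p-q}$. There are shears
\begin{align*}
\Psi_1(x,y)&=(x,\ y+\psi_1(x)),\\
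\Psi_2(x,y)&=(x-\psi_2(y),\ y),
\end{align*}
with $\psi_1,\psi_2$ smooth, $3p$-Lipschitz and zero at~$0$, such that $\Psi_2\Psi_1\Lambda$ has a compact invariant set~$\Omega$ with entropy at least $(M_q-p)\log2$ and
\be\label{eq:dimom}
\dim_H\Omega\ge\sum_{i=1}^p\frac{|M_i^+-M_{i-1}^+|-p}{|m_i|}.
\ee
\end{Lemma}

\begin{pf}
The first shear will copy blocks of binary digits from~$x$ to~$y$, and the second will erase them from~$x$. We index the entries of~$y$ by $i=q+1,\dots,p$. The digit at \emph{position}~$h$ is the coefficient of~$2^h$.

Let $0=h_0<\dots<h_z=M_q$ be the distinct nonnegative numbers among the~$M_i$, so that $z\le p$. Call $[h_{l-1},h_l)$ the $l$th \emph{block}. Let~$\mathcal I_i$ be the interval between~$M_{i-1}$ and~$M_i$, including only its lower endpoint. Each block~$l$ lies in exactly one~$\mathcal I_i$ with $i\le q$, and in exactly one with $i>q$. Denote these two indices by~$i(l)$ and~$i'(l)$. Put
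\[
\mathcal D_l:=\{k2^{h_{l-1}}:\ k\in\Z,\ 0\le k<2^{h_l-h_{l-1}-1}\}.
\]
These are the numbers whose digits lie in block~$l$ and leave its top position empty. The alphabet $\mathcal D:=\prod_l\mathcal D_l$ has $2^{M_q-z}$ letters. For $a\in\mathcal D$, let~$c_i(a)$ be the sum of the entries~$a_l$ over the blocks contained in~$\mathcal I_i$. To a sequence $(a^t)_{t\in\Z}$ in~$\mathcal D$, assign the point
\begin{align*}
x_i&:=\sum_{t\ge0}2^{-(t+1)m_i}c_i(a^t) &&(i\le q),\\
y_i&:=\sum_{t\ge0}2^{tm_i}c_i(a^{-t-1}) &&(i>q).
\end{align*}
Let~$\Omega$ be the set of these points. If $(x',y')$ is assigned to the shifted sequence $(a^{t+1})_{t\in\Z}$, then
\be\label{eq:shift}
x_i'=2^{m_i}x_i-c_i(a^0),\qquad y_i'=2^{m_i}y_i+c_i(a^0).
\ee

Let~$\zeta$ be one of the numbers $2^{m_i}x_i$ or~$y_i'$. It has the form $\sum_{t\ge0}2^{-t|m_i|}c_i(b^t)$ with $b^t\in\mathcal D$ and $b^0=a^0$. The digits of the $t$th term lie in $\mathcal I_i-t|m_i|$, and these intervals are disjoint. Suppose that block~$l$ lies in~$\mathcal I_i$. We claim that no term has a nonzero digit at position $h_{l-1}-1$. If this position belongs to~$\mathcal I_i$, then it is negative or is the top of a block. Otherwise, it is the top position of $\mathcal I_i-|m_i|$, and the top position of~$\mathcal I_i$ is the top of a block. This proves the claim, and shows that
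\[
\zeta\in2^{h_l}\Z+a_l^0+[0,2^{h_{l-1}-1}].
\]

Choose a smooth $2^{h_l}$-periodic function~$\beta_l$ with $|\beta_l'|\le3$ that equals~$d$ on $[d,d+2^{h_{l-1}-1}]$ for each $d\in\mathcal D_l$. This is possible because linear interpolation between consecutive intervals gives slopes of modulus at most~$2$. Then $\beta_l(0)=0$ and $\beta_l(\zeta)=a_l^0$. Define
\begin{align*}
\psi_1(x)&:=\sum_l\beta_l(x_{i(l)})\,e_{i'(l)},\\
\psi_2(y)&:=\sum_l\beta_l(y_{i'(l)})\,e_{i(l)} .
\end{align*}
These maps are $3p$-Lipschitz, and~\eqref{eq:shift} gives $\Psi_2\Psi_1\Lambda(x,y)=(x',y')$.

The coding is continuous. It is also injective, since~$a^0$ can be read from the point and the map $\Psi_2\Psi_1\Lambda$ is invertible. So this map is conjugate on~$\Omega$ to the full shift on~$\mathcal D$, which gives the entropy bound.

Finally, different coordinates depend on disjoint sets of entries~$a_l^t$, so~$\Omega$ is the product of its~$p$ coordinate projections. Up to scaling, the $i$th projection is a set of numbers with restricted digits in base~$2^{|m_i|}$. At least $2^{|M_i^+-M_{i-1}^+|-p}$ digits are allowed, and~\eqref{eq:dimom} follows. \qed
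\end{pf}

We now combine these results to prove Thm.~\ref{thm:main}.

\begin{pf}
\emph{Upper bounds.}
Let~$F$ be the vector field in~\eqref{eq:net}, and let~$\mathfrak m$ be an ergodic measure of~$\varphi_1$ on~$\mathcal A_f$. If~$\mathfrak m$ is carried by the equilibria, then $h_{\mathfrak m}=0$. Otherwise, $F\ne0$ almost everywhere. Since $D\varphi_t(x)F(x)=F(\varphi_t(x))$, recurrence shows that one Lyapunov exponent is zero.

Let $\chi'\in\R^p$ be the ordered vector of the other exponents. The number $\chi'_1+\dots+\chi'_k$ is a sum of~$k$ exponents. After adding the zero exponent, it is also a sum of $k+1$ exponents. By~\eqref{eq:mu}, it is at most~$N_k$. Hence
\[
\KY(\chi(\mathfrak m))=1+\KY(\chi')\le1+\KY(\nu)
\]
and $\sum_i\chi_i(\mathfrak m)^+\le\max_kN_k$. The upper bounds in~(a) and~(b) now follow from~\eqref{eq:led} and~\eqref{eq:rue}.

\emph{Lower bounds: the common construction.}
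If $\sigma_r>1$, then a small skew-symmetric matrix $J\ne0$ has $g(J)<1$. For large~$C$, the set $\{x:|Jx|\ge1,\ |x|\le C\}$ has dimension~$r$, is invariant under $\dot x=Jx$, and contains no equilibrium. This settles the case $\sigma_r>1$, so assume that $\sigma_r\le1$.

Fix $c<1$ close to~$1$, and let $J_*:=c\Sigma-I$, which has gain~$c$. Define $\lambda^c,S^c,N^c,\nu^c$ using~$c\sigma_i$ in place of~$\sigma_i$, and let~$j$ now be the number of positive~$\lambda_i^c$. Then $1\le j<r$ and $\nu_1^c>0$. Excluding finitely many values of~$c$, we may assume that no~$\lambda_i^c$ or~$\nu_i^c$ vanishes.

Take~$F_T$ and~$\gamma$ from Lemma~\ref{lem:per}, so that $\Theta=T+\tau$. The number~$\kappa$ in~\eqref{eq:kappa} does not depend on~$T$. Fix~$T_0$ and four smooth functions $\eta_1,\dots,\eta_4$, supported in consecutive disjoint subintervals of $(0,T_0)$, such that $0\le\eta_i\le\kappa/(4p)$ and $\int\eta_i=1$. These do not depend on~$T$ either. Choose~$\theta$ to vanish outside $(T_0,T)$ and to equal~$1$ on $[T_0+1,T-1]$.

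For $0\le t\le T$ we may use the parallel frame
\[
E(t)=[\,e_1\ \dots\ e_{j-1}\ \ w(t)\ \ e_{j+2}\ \dots\ e_r\,],
\]
where~$w(t)$ is a unit normal to~$v(t)$ in the plane of $e_j,e_{j+1}$. Then $E^TJ_*E$ is diagonal. Its $i$th entry is~$\nu_i^c$ for $i\ne j$. Taking the trace of~$J_*$ in this plane shows that its $j$th entry is
\[
w^TJ_*w=\lambda_j^c+\lambda_{j+1}^c-\frac{d}{dt}\log|v| .
\]
By~\eqref{eq:arc}, $|v(T)|/|v(0)|\to\lambda_j^c/|\lambda_{j+1}^c|$ as $T\to\infty$. So for $Y=0$, the time-$\Theta$ map of~\eqref{eq:normal} is a diagonal matrix~$\Delta$ with
\be\label{eq:Delta}
\log\Delta_{ii}=\nu_i^cT+O(1)\quad\text{as }T\to\infty .
\ee

Let $X_1,\dots,X_4$ be any smooth $4p$-Lipschitz fields on~$\R^p$ that vanish at~$0$. They may depend on~$T$. Then
\[
Y(t,\xi):=\sum_{i=1}^4\eta_i(t)e^{-t}X_i(e^t\xi)
\]
satisfies the assumptions of Lemma~\ref{lem:tube}. For $t\le T_0$, the vector $\zeta:=e^t\xi$ solves $\zeta'=\sum_i\eta_iX_i(\zeta)$. Therefore $\Phi=\Delta\Psi$, where~$\Psi$ is obtained by applying the time-one maps of $X_1,\dots,X_4$ in turn. The available time-one maps include:
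\begin{itemize}
\item every matrix in $SO(p)$, as it is the exponential of a skew-symmetric matrix of norm at most~$\pi$;
\item every diagonal matrix with entries in $[1/2,1]$;
\item the shears of Lemma~\ref{lem:shoe}, generated by the fields $(0,\psi_1(x))$ and $(-\psi_2(y),0)$.
\end{itemize}

\emph{The case $S_r\le0$.}
Here $N_p^c=S_r^c<0$, so the number~$q$ of positive~$\nu_i^c$ satisfies $1\le q<p$. Put $m_i:=\lfloor\log_2\Delta_{ii}\rfloor$. By~\eqref{eq:Delta}, Lemma~\ref{lem:shoe} applies for large~$T$. The diagonal entries of $\Delta^{-1}\Lambda$ lie in $[1/2,1]$, so we can choose
\[
\Psi:=(\Delta^{-1}\Lambda)\,\Psi_2\,\Psi_1\,R^{-1}.
\]
Then $R\Phi=R\Lambda\Psi_2\Psi_1R^{-1}$ is linearly conjugate to $\Psi_2\Psi_1\Lambda$. Lemma~\ref{lem:tube} gives admissible fields with compact invariant sets~$K_T$ that contain no equilibrium. Since $m_i\log2=\nu_i^cT+O(1)$, these sets satisfy
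\begin{align*}
\liminf_{T\to\infty}\dim_HK_T&\ge1+\sum_{i=1}^p\frac{|(N_i^c)^+-(N_{i-1}^c)^+|}{|\nu_i^c|}\\
&=1+\KY(\nu^c),\\
\liminf_{T\to\infty}\htop(K_T)&\ge N_q^c=\max_kN_k^c .
\end{align*}
Now let $c\to1$, so that $N^c\to N$. The linear interpolant of~$N$ is concave and $N_1>0$, so it is positive on $(0,\KY(\nu))$. Hence $\liminf_{c\to1}\KY(\nu^c)\ge\KY(\nu)$. This proves both lower bounds.

\emph{The case $S_r>0$.}
Here $N_1,\dots,N_p>0$, so $\KY(\nu)=p$. Choose~$c$ with $S_r^c>0$. By~\eqref{eq:Delta}, $\det\Delta>1$ for large~$T$. Replacing~$\theta$ by~$0$ would give $\Delta=e^{-\Theta}I$. So after multiplying~$\theta$ by a suitable constant in $(0,1)$, the matrix~$\Delta$ is still diagonal and $\det\Delta=1$.

Let $Q\in SO(p)$ be a signed cyclic permutation matrix, and choose $\Psi:=QR^{-1}$. Then~$R\Phi$ is linearly conjugate to~$\Delta Q$, and $(\Delta Q)^p=\pm(\det\Delta)I=\pm I$. The union of the finitely many iterates of a closed ball is thus a compact invariant set of dimension~$p$. Lemma~\ref{lem:tube} gives a set~$K$ of dimension~$r$, as required. \qed
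\end{pf}

\begin{Remark}
Assumption~\eqref{eq:ass} cannot be replaced by the weaker condition $S_2>0$. To see this, let $n=2$. If there is a nonempty compact invariant set without equilibria, then by the Poincar\'e--Bendixson theorem there is a periodic orbit. Let~$\bar J$ be the mean of the Jacobian over the region that it encloses. By Green's theorem, $\bar J$ is a positive multiple of $\oint\dot x\dot x^Tdt$ times a rotation by~$\pm\pi/2$. So~$\bar J$ has zero trace and positive determinant, and $\det(\alpha I+\bar J)>\alpha^2$. But $\alpha I+\bar J$ is~$W$ times a matrix of norm at most~$L$, so~\eqref{eq:ass} must hold.
\end{Remark}

\section{An Application: the limits of $k$-contraction}\label{sec:app}

If $S_k>0$, a nonlinearity that is linear near the origin already shows that $k$-contraction can fail. This leaves open the possibility of proving $\dim_H\mathcal A_f<k$ by some other method. Under~\eqref{eq:ass}, the next result rules this out. Recall that~$j$ is the number of positive~$\lambda_i$.

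\begin{Corollary}\label{cor:app}
Consider~\eqref{eq:net} with $L^2\sigma_1\sigma_2>\alpha^2$.
\begin{enumerate}
\item[(a)] Let $2\le k\le r$. If
\be\label{eq:am}
L(\sigma_1+\dots+\sigma_k)<k\alpha,
\ee
then for every $f\in\mathcal F_L$ the system is $k$-contractive and $\dim_H\mathcal A_f<k$. If the reverse strict inequality holds, then for some smooth $f\in\mathcal F_L$ it has a compact invariant set of dimension at least~$k$ that contains no equilibrium.
\item[(b)] If $j=r$ or $S_{j+1}\ge0$, and in particular if $L\sigma_1\ge2\alpha$, then
\[
\sup_{f\in\mathcal F_L}\dim_H\mathcal A_f=\KY(\lambda).
\]
In the remaining case,
\[
j<1+\KY(\nu)\le\sup_{f\in\mathcal F_L}\dim_H\mathcal A_f\le\KY(\lambda)<j+1 .
\]
\end{enumerate}
\end{Corollary}

\begin{pf}
Restrict the system to the range of~$W$. Eqs.~\eqref{eq:mu} and~\eqref{eq:led} give $\dim_H\mathcal A_f\le\KY(\lambda)$. Condition~\eqref{eq:am} says that $S_k<0$, so it implies $k$-contraction and $\KY(\lambda)<k$. Conversely, let $S_k>0$. If $k=r$, apply the last statement of Thm.~\ref{thm:main}(a). If $k<r$, then $N_{k-1}>0$ by the concavity of~$S$, so $1+\KY(\nu)>k$ and Thm.~\ref{thm:main}(a) applies again. This proves~(a).

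If $j=r$, then $1+\KY(\nu)=r=\KY(\lambda)$. Let $j<r$. By~\eqref{eq:nu}, $N_i=S_i$ for $i<j$ and $N_i=S_{i+1}$ for $i\ge j$. If $S_{j+1}\ge0$, it follows that $1+\KY(\nu)=\KY(\lambda)$. This is the case when $L\sigma_1\ge2\alpha$, as then $\lambda_1\ge\alpha>-\lambda_{j+1}$. If $S_{j+1}<0$, then $j\ge2$ because $S_2>0$. So $N_{j-1}>0>N_j$ and $S_j>0>S_{j+1}$, which gives the stated inequalities. \qed
\end{pf}

\begin{Example}
Let $\alpha=L=1$, $n=200$, and $W=\diag(10,0.2,\dots,0.2)$. Condition~\eqref{eq:oom} holds only for $k\ge105$. On the other hand, if the Jacobian at an equilibrium has~$k$ eigenvalues with nonnegative real part, then~$WJ_f$ has~$k$ eigenvalues of modulus at least~$1$. Weyl's inequality~\citep[Ch.~3]{horn} then gives $\sigma_1\cdots\sigma_k\ge1$. Since $\sigma_1\sigma_2\sigma_3=0.4$, we must have $k\le2$, for every $f\in\mathcal F_1$. So these two tests place the worst-case dimension only somewhere between~$2$ and~$105$. By Corollary~\ref{cor:app} and Thm.~\ref{thm:main},
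\[
\sup_{f\in\mathcal F_1}\dim_H\mathcal A_f=12.25,\qquad \sup_{f\in\mathcal F_1}\htop(\mathcal A_f)=8.2 .
\]
More generally, let $W=\diag(M,2/M,\dots,2/M)$, with $M>4$ and $n\ge M+3$. Equilibria still have at most two unstable directions, but the worst-case dimension is $M+2+2/(M-2)$. Note that~$W$ is within distance~$2/M$ of a rank-one matrix, for which the attractor lies in a line.
\end{Example}

\begin{Example}
Let $\alpha=L=1$ and $W=\diag(1.1,1.1,0.5)$. Then~\eqref{eq:oom} holds for $k=3$. Here $\lambda=(0.1,0.1,-0.5)$ and $\nu=(0.1,-0.4)$. Volume growth gives the bounds~$2.4$ for the dimension and~$0.2$ for the entropy. By Thm.~\ref{thm:main}, the exact suprema are~$2.25$ for the dimension of compact invariant sets without equilibria, and~$0.1$ for the entropy.
\end{Example}

\section{Conclusion}

For networks with $L^2\sigma_1\sigma_2>\alpha^2$, we found the exact worst-case dimension of compact invariant sets without equilibria and, when $S_r\le0$, the exact worst-case entropy. In this regime, and for $2\le k\le r$, the quadratic mean in~\eqref{eq:oom} can be lowered to the arithmetic mean and no further, even if one asks only for the bound $\dim_H\mathcal A_f<k$.

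We did not determine the fractional part of the worst-case dimension of the whole attractor in the last case of Corollary~\ref{cor:app}(b). Also, our lower bounds do not cover Hopfield networks with componentwise activation functions. They show that, under~\eqref{eq:ass}, any improvement of~\eqref{eq:am} for such networks must use more about the activation functions than their Lipschitz constant.

\end{document}
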